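# Optimal Slowly Scaling Mechanisms for Per-Record Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the most accurate way to release a sum of unbounded values when each record's privacy loss must stay below a prescribed concave function of its size.

Finley et al. showed that, for concave $\varphi$, noise with density proportional to $e^{-\varphi(|z|)}$ holds the privacy loss of a record of influence $\Delta$ to $\varphi(\Delta)$. We show that many other distributions give the same guarantee, and we identify a best one. For every concave $\varphi$, every monotone measure of error, and every norm in every dimension, it comes from one scalar differential equation. It is exactly minimax optimal among all pure per-record private mechanisms, additive or not. The earlier noise is optimal only when $\varphi$ is linear.

For scalar sums, the optimal variance is within universal constants of $(\int_0^\infty u^2e^{-\varphi(u)}du)^{2/3}$ under both pure and zero-concentrated per-record privacy. We find both constants exactly in the limit of slow scaling. The gain over the earlier noise is exponential in $1/p$ for the policy $\Delta^p$, and about twentyfold for one of the policies in the experiments of Finley et al.

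## 1. Introduction

Statistical agencies publish totals of payroll, employment and livestock in which a few respondents are thousands of times larger than the rest. Differential privacy (Dwork et al., 2006) handles such totals poorly. Hiding the largest conceivable respondent takes unbounded noise, and clipping large respondents introduces bias.

Per-record differential privacy (Seeman et al., 2024) lets the privacy loss be a public function of the record, called the policy function. Finley et al. (2024) introduced *slowly scaling* mechanisms, whose policy functions grow sublinearly in a record's influence. Their main theorem realizes a concave policy $\varphi$ by adding noise with density proportional to $e^{-\varphi(|z|)}$. They also gave mechanisms that add noise to a transformed query. Calmon et al. (2025) strengthened these to satisfy pure per-record privacy, and Webb et al. (2025) use related transformations under a different privacy definition.

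The theorem of Finley et al. gives the best policy function for a particular noise distribution. A data curator faces the reverse problem: the policy is fixed, and the error should be as small as possible. To our knowledge, this problem has not been solved for any nonlinear concave policy. We solve it for all of them.

Section 2 gives definitions and the earlier theorem. Section 3 introduces a larger family of mechanisms with the same guarantee, and Section 4 finds the optimal one. Section 5 studies its variance and compares it with all zero-concentrated mechanisms. Section 6 evaluates specific policies, and Section 7 concludes.

Our contributions are as follows.

- We introduce *nested mechanisms*, which include the additive mechanisms of Finley et al. and have the same privacy guarantees (Theorem 3.3).
- We construct a nested mechanism that is exactly minimax optimal for sums among all mechanisms with the given pure policy. It is strictly better than the earlier mechanism for every nonlinear concave policy and every nonconstant monotone loss (Theorem 4.6).
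- We give a closed formula for the narrowest attainable prediction interval (Corollary 4.7).
- We show that no zero-concentrated mechanism reduces the worst-case mean squared error by more than a further factor of $12^{2/3}<5.25$. In the slow-scaling limit the factor is exactly $(\pi e/6)^{1/3}\approx1.125$ (Theorem 5.2).

## 2. Preliminaries

**2.1. Data Model.** A database is a finite multiset of records. Two databases are *neighbors via $r$* if one is obtained from the other by adding one copy of $r$. A query $q$ takes values in $\mathbb R^n$, which carries an arbitrary norm $\|\cdot\|$. Its per-record sensitivity $\Delta(r)$ is the supremum of $\|q(D)-q(D')\|$ over neighbors via $r$.

A *sum query* is $q(D)=\sum_{r\in D}r.c$, where the set $S$ of possible values of the attribute $r.c$ satisfies $S\cup(-S)=\mathbb R^n$. Then $\Delta(r)=\|r.c\|$. The leading case is $n=1$ and $S=[0,\infty)$. Our mechanisms apply to all queries, and our lower bounds concern sums.

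**2.2. Per-Record Privacy.** Write $d_\alpha$ for the Rényi divergence of order $\alpha$ and $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Definition 2.1** (Seeman et al., 2024; Finley et al., 2024). A mechanism $M$ satisfies *$P$-per-record differential privacy* ($P$-PRDP) if $d_\infty(M(D)\|M(D'))\le P(r)$ for all neighbors via $r$. It satisfies *$P$-per-record zero-concentrated differential privacy* ($P$-PRzCDP) if $d_\alpha(M(D)\|M(D'))\le\alpha P(r)$ for all such neighbors and all $\alpha>1$.

**Lemma 2.2** (Finley et al., 2024, Lemma 5.2). *$P$-PRDP implies $P'$-PRzCDP with $P'=\tanh(P/2)P\le P$.*

**Assumption 2.3** (Policies). The function $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing and concave, with $\varphi(0)=0$. A jump at $0$ is allowed.

We write $\varphi$-PRDP and $\varphi$-PRzCDP when $P(r)=\varphi(\Delta(r))$. Such a $\varphi$ is subadditive and is continuous on $(0,\infty)$. Its right derivative $\varphi'$ is nonincreasing, and $\varphi(u)=\varphi(0+)+\int_0^u\varphi'$ for $u>0$. We set $\varphi'(\infty)=0$.

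**2.3. The Existing Additive Mechanism.** With $\varphi=f(0)-f$ in their notation, the main theorem of Finley et al. gives the following guarantee.

**Theorem 2.4** (Finley et al., 2024, Theorem 5.5). *For $n=1$, adding noise with density proportional to $e^{-\varphi(|z|)}$ satisfies $\varphi$-PRDP, and hence the PRzCDP guarantee of Lemma 2.2.*

We call this the *baseline* mechanism, replacing $|z|$ by $\|z\|$ when $n>1$.

**2.4. Measuring Error.**

**Assumption 2.5** (Losses). The loss $\ell:[0,\infty)\to[0,\infty)$ is nondecreasing and left-continuous, and $\ell(0+)<\ell(\infty):=\sup\ell\le\infty$.

Examples are $\ell(x)=x^2$ and $\ell(x)=\mathbf 1\{x>a\}$. Assumptions 2.3 and 2.5 hold throughout. We put $w(x)=x^{n-1}$ and
$$\operatorname{Risk}(M)=\sup_D\ \mathbb E\,\ell(\|M(D)-q(D)\|).$$

## 3. Nested Mechanisms

The negative log-density of the baseline runs through the slopes of $\varphi$ from steepest to flattest, starting at the origin. This creates a tall, narrow spike. The spike holds little probability, but privacy ties the height of the tails to its height. We keep the same slopes and change their order.

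**Definition 3.1** (Nests). A *nest* is an increasing family of closed intervals $J_u\subset[0,\infty)$, $u\ge0$, where $J_u$ has length $u$. Write $J_0=\{a\}$ and $U(x)=\inf\{u:x\in J_u\}$, with $\inf\emptyset=\infty$. The *potential* of the nest is
$$G(x)=\varphi(0+)\,\mathbf 1\{x>a\}+\int_0^x\varphi'(U(t))\,dt .$$

> **Algorithm 1: Nested mechanism**
>
> *Input:* query answer $q(D)$ and a nest with potential $G$.
> 1. Draw $Z\in\mathbb R^n$ with density proportional to $e^{-G(\|z\|)}$.
> 2. Output $q(D)+Z$.

The nest $J_u=[0,u]$ has $G=\varphi$ and gives the baseline. The nest $J_u=[c,c+u]$ has $G(x)=\varphi((x-c)_+)$ and gives a density with a flat top, which we call the *plateau* mechanism.

**Lemma 3.2** (Potentials). *The potential of any nest has these properties.*

1. *$0\le G(y)-G(x)\le\varphi(y-x)$ for $0\le x\le y$.*
2. *If $J_u=[x,y]$ and $y>a$, then $G(y)-G(x)=\varphi(y-x)$.*
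3. *$\varphi-\varphi(a)\le G\le\varphi$.*

*Proof.* The set $\{U\le u\}$ is $J_u$. Hence $U$ carries Lebesgue measure on $\bigcup_uJ_u$ to Lebesgue measure on $[0,\infty)$. In particular $\int_{J_u}\varphi'(U)=\int_0^u\varphi'$, which proves (2).

For $x<y$, the layer-cake formula and the monotonicity of $\varphi'$ give
$$\int_x^y\varphi'(U)\le\int_0^\infty\min\bigl(y-x,\ \operatorname{Leb}\{\varphi'>t\}\bigr)\,dt=\int_0^{y-x}\varphi'.$$
The jump adds at most $\varphi(0+)$, which proves (1). Taking $x=0$ gives $G\le\varphi$.

The right endpoint of $J_u$ moves continuously from $a$ to $\infty$. So each $y>a$ is the right endpoint of some $J_u=[x,y]$ with $x\le a$. By (2), $G(y)\ge\varphi(y-a)\ge\varphi(y)-\varphi(a)$. For $y\le a$, the lower bound in (3) follows from $G\ge0$. ∎

**Theorem 3.3** (Privacy of Nested Mechanisms). *Suppose $\int_0^\infty we^{-\varphi}<\infty$. For every nest and every query, Algorithm 1 is well defined and satisfies $\varphi$-PRDP. It therefore also satisfies the PRzCDP guarantee of Lemma 2.2.*

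*Proof.* The density is normalizable by Lemma 3.2(3). By Lemma 3.2(1),
$$\bigl|G(\|z\|)-G(\|z'\|)\bigr|\le\varphi\bigl(\bigl|\|z\|-\|z'\|\bigr|\bigr)\le\varphi(\|z-z'\|).$$
So on neighbors via $r$, the ratio of the output densities is at most $e^{\varphi(\Delta(r))}$. ∎

The noise is symmetric, so the mechanism is unbiased whenever its mean exists.

## 4. Optimal Mechanisms

The closest earlier result is for linear $\varphi$, where PRDP for additive noise is the usual form of metric privacy (Chatzikokolakis et al., 2013). Koufogiannis, Han and Pappas (2015) proved that Laplace-type noise then minimizes squared error among additive mechanisms, for the $\ell_1$ and $\ell_2$ norms. Their lower bound comes from an initial value problem indexed by a candidate value of the risk, and we follow that strategy. For ordinary $\epsilon$-differential privacy, the optimal noise is the staircase distribution (Geng and Viswanath, 2016; see Kulesza et al., 2025, for general norms).

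For a nonlinear concave policy, the binding privacy constraints link distant points, and we must determine which pairs they link. We pair small errors with large errors through nested intervals. This choice is suggested by the no-crossing rule for optimal transport with concave costs (McCann, 1999), although our proofs use no transport theory.

**4.1. Reduction to Radial Noise.** A general mechanism may use the whole database. We remove this freedom by averaging, as in the Hunt–Stein theorem. Similar reductions appear in Geng and Viswanath (2016) and Alghamdi et al. (2022). For a measure $\mu$, let $\mu_v$ be its translate by $v$.

**Lemma 4.1** (Averaging). *Let $M$ be a mechanism for a sum query. There is a measure $\mu$ on $\mathbb R^n$, of total mass $m\le1$, with the following properties.*

1. *$\operatorname{Risk}(M)\ge\int\ell(\|z\|)\,d\mu+(1-m)\ell(\infty)$, where $0\cdot\infty=0$.*
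2. *If $M$ is $\varphi$-PRDP, then $\mu_v\le e^{\varphi(\|v\|)}\mu$ for all $v$.*
3. *If $M$ is $\varphi$-PRzCDP and $m=1$, then $\mathrm{KL}(\mu_v\|\mu)\le\varphi(\|v\|)$ for all $v$.*

*Proof.* Choose a record $r_s$ with value $s$ for each $s\in S$. For a nonempty finite set $F\subset S$, form a random database $D$ as follows. Independently for each $s\in F$, include a number of copies of $r_s$ that is uniform on $\{1,\dots,|F|\}$. Let $\mu^F$ be the law of $M(D)-q(D)$.

Order the sets $F$ by inclusion. Probability measures on the one-point compactification of $\mathbb R^n$ form a weakly compact set, so some subnet of $(\mu^F)$ converges. Let $\mu$ be the restriction of its limit to $\mathbb R^n$. The function $\ell(\|z\|)$, extended by $\ell(\infty)$, is lower semicontinuous on the compactification. This gives (1).

Fix $v$. Eventually $F$ contains $v$ or $-v$. Obtain $D'$ from $D$ by adding a copy of $r_v$ or removing a copy of $r_{-v}$, so that $q(D')=q(D)+v$. The laws of $D$ and $D'$ are within total variation distance $1/|F|$. Thus, for continuous compactly supported $\psi$,
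$$\mathbb E\,\psi(M(D')-q(D))=\int\psi(z+v)\,d\mu^F(z)+O(\|\psi\|_\infty/|F|).\tag{1}$$
If $M$ is $\varphi$-PRDP and $\psi\ge0$, the left side is at most $e^{\varphi(\|v\|)}\int\psi\,d\mu^F$. Passing to the limit gives (2).

For (3), we use the Donsker–Varadhan formula in the form
$$\mathrm{KL}(Q_1\|Q_2)=\sup_\psi\Bigl\{\int\psi\,dQ_1-\int(e^\psi-1)\,dQ_2\Bigr\},$$
with the supremum over the same class of $\psi$. Letting $\alpha\downarrow1$ in the definition of PRzCDP bounds the KL divergence between the outputs on $D'$ and $D$ by $\varphi(\|v\|)$. So the left side of (1) is at most $\varphi(\|v\|)+\int(e^\psi-1)\,d\mu^F$. Pass to the limit and take the supremum over $\psi$. ∎

**Definition 4.2.** A Borel function $g:(0,\infty)\to[0,\infty)$ is *admissible* if $0<\int wg<\infty$ and $g(x)\le e^{\varphi(|x-y|)}g(y)$ for all $x,y$. Put
$$R(g)=\frac{\int_0^\infty\ell wg}{\int_0^\infty wg},\qquad \lambda^*=\inf_{g\text{ admissible}}R(g).$$

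In polar coordinates $z=x\theta$ with $\|\theta\|=1$, we have $dz=w(x)\,dx\,d\nu(\theta)$ for a finite measure $\nu$. So Algorithm 1 has expected loss $R(e^{-G})$ on every database.

**Lemma 4.3.** *Every $\varphi$-PRDP mechanism for a sum query has risk at least $\min(\lambda^*,\ell(\infty))$.*

*Proof.* Take $\mu$ from Lemma 4.1. We may assume $m>0$. If $B$ is Lebesgue-null, then $\int\mu(B+v)\,dv=0$ by Fubini's theorem. Hence $\mu(B+v)=0$ for some $v$, and Lemma 4.1(2) gives $\mu(B)=0$. So $\mu$ has a density.

By Lebesgue's differentiation theorem, one version of the density is
$$f(z)=\limsup_{j\to\infty}\frac{\mu(B(z,1/j))}{\operatorname{Leb}(B(z,1/j))}.$$
This version satisfies $f(z)\le e^{\varphi(\|z-z'\|)}f(z')$ for *all* $z,z'$. It is finite somewhere, hence locally bounded. Therefore $g(x)=\int f(x\theta)\,d\nu(\theta)$ is admissible, and $\int\ell(\|z\|)\,d\mu=mR(g)\ge m\lambda^*$. Now apply Lemma 4.1(1). ∎

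**4.2. The Matching Nest.** In this subsection we assume
$$\int_0^\infty\ell we^{-\varphi}<\infty .\tag{2}$$
Since $\ell$ is eventually bounded away from zero, this implies $\int we^{-\varphi}<\infty$. By Lemma 3.2, $e^{-G}$ is then admissible with $R(e^{-G})<\infty$ for every nest.

Fix a candidate risk $\lambda\in(\ell(0+),\ell(\infty))$. Choose $0<a_-\le a_+<\infty$ such that $\ell<\lambda$ on $(0,a_-)$, $\ell=\lambda$ on $(a_-,a_+)$, and $\ell>\lambda$ on $(a_+,\infty)$. For strictly increasing $\ell$ we have $a_-=a_+$. Define
$$A(x)=\int_x^{a_-}(\lambda-\ell)w\qquad(0\le x\le a_-).$$
This function is continuous and strictly decreasing. Let $X$ be its inverse, extended by $X(k)=0$ for $k\ge A(0)$ and $X(k)=a_-$ for $k\le0$. For $y\ge a_+$, consider
$$k'(y)=(\ell(y)-\lambda)\,w(y)\,e^{-\varphi(y-X(k(y)))},\qquad k(a_+)=0.\tag{3}$$

For $y>a_+$, the right side is measurable in $y$ and continuous in $k$. It is positive and is bounded by the locally integrable function $(\ell-\lambda)w$. Carathéodory's existence theorem therefore gives a strictly increasing, locally absolutely continuous solution on $[a_+,\infty)$. The right side is also nonincreasing in $k$. So the squared difference of two solutions cannot increase, and the solution is unique.

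Put $\xi(y)=X(k(y))$. The intervals $[\xi(y),y]$ increase with $y$, and their lengths increase continuously and strictly from $a_+-a_-$ to $\infty$. Together with the concentric subintervals of $[a_-,a_+]$, they form a nest. We call it the *matching nest at level $\lambda$* and write $G_\lambda$ for its potential. Finally, let
$$x_\infty=\lim_{y\to\infty}\xi(y),\qquad y_1=\sup\{y:k(y)<A(0)\}\in(a_+,\infty].$$

**Lemma 4.4** (Matching Identity). *For every admissible $g$,*
$$\int_{x_\infty}^{y_1}(\ell-\lambda)wg=\int_{a_+}^{y_1}(\ell(y)-\lambda)w(y)\Bigl[g(y)-e^{-\varphi(y-\xi(y))}g(\xi(y))\Bigr]dy .\tag{4}$$
*The bracket is nonnegative, and it vanishes identically for $g=e^{-G_\lambda}$.*

*Proof.* The map $\xi$ is a decreasing homeomorphism from $(a_+,y_1)$ onto $(x_\infty,a_-)$, and there $A(\xi(y))=k(y)$. It therefore carries the measure $k'(y)\,dy$ to the measure $(\lambda-\ell)w\,dx$. Hence
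$$\int_{x_\infty}^{a_-}(\lambda-\ell)wg=\int_{a_+}^{y_1}g(\xi(y))\,k'(y)\,dy .$$
Both sides are finite, because admissible functions are bounded on bounded sets. Substitute (3) and subtract this from $\int_{a_+}^{y_1}(\ell-\lambda)wg$. The interval $(a_-,a_+)$ contributes nothing, so we obtain (4). The claims about the bracket follow from admissibility and Lemma 3.2(2). ∎

**Lemma 4.5** (Locating the Optimum). *We have $\ell(0+)<\lambda^*<\ell(\infty)$. For each $\lambda\in(\ell(0+),\ell(\infty))$, the quantity $k(\infty)-A(0)$ has the same sign as $\lambda^*-\lambda$. When it is zero, $R(e^{-G_\lambda})=\lambda^*$.*

*Proof.* For admissible $g$ and $b>0$, we have $w(x)g(x)\le e^{\varphi(b)}w(x+b)g(x+b)$. Integrating over $(0,b)$ gives
$$\int_b^\infty wg\ge c_b\int_0^\infty wg,\qquad c_b=(1+e^{\varphi(b)})^{-1}.\tag{5}$$
Choosing $b$ with $\ell(b)>\ell(0+)$ shows that $\lambda^*>\ell(0+)$. Also $\lambda^*\le R(e^{-\varphi})<\ell(\infty)$, by (2) and because $e^{-\varphi}$ is positive near $0$.

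*First case: $k(\infty)<A(0)$.* Here $y_1=\infty$ and $0<x_\infty<a_-$. By Lemma 4.4,
$$\int_0^\infty(\ell-\lambda)we^{-G_\lambda}=\int_0^{x_\infty}(\ell-\lambda)we^{-G_\lambda}<0.$$
So $\lambda^*<\lambda$.

*Second case: $k(\infty)=A(0)$.* Here $y_1=\infty$ and $x_\infty=0$. Lemma 4.4 gives $R(g)\ge\lambda$ for every admissible $g$, with equality for $e^{-G_\lambda}$. So $\lambda^*=\lambda$.

*Third case: $k(\infty)>A(0)$.* Here $a_+<y_1<\infty$ and $x_\infty=0$. By Lemma 4.4 and (5), every admissible $g$ satisfies
$$\int_0^\infty(\ell-\lambda)wg\ge\int_{y_1}^\infty(\ell-\lambda)wg\ge(\ell(y_1)-\lambda)\,c_{y_1}\int_0^\infty wg .$$
The constant is positive and does not depend on $g$, so $\lambda^*>\lambda$. ∎

We can now state the main result.

**Theorem 4.6** (Optimal Slowly Scaling Mechanisms). *Let Assumptions 2.3 and 2.5 hold, in any dimension and for any norm.*

*If (2) holds, then $\lambda^*$ is the unique level at which the solution of (3) satisfies $k(\infty)=A(0)$. Let $M^*$ be Algorithm 1 with the matching nest at that level.*

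1. *For every query, $M^*$ satisfies $\varphi$-PRDP and the PRzCDP guarantee of Lemma 2.2. Its expected loss is $\lambda^*$ on every database.*
2. *For a sum query, every $\varphi$-PRDP mechanism has risk at least $\lambda^*$.*
3. *The baseline mechanism has risk strictly greater than $\lambda^*$ unless $\varphi$ is linear.*

*If (2) fails, every $\varphi$-PRDP mechanism for a sum query has risk $\ell(\infty)$, the worst possible value.*

*Proof.* Lemma 4.5 characterizes $\lambda^*$. Part 1 follows from that lemma and Theorem 3.3. Part 2 follows from Lemma 4.3 and $\lambda^*<\ell(\infty)$.

For part 3, apply (4) with $\lambda=\lambda^*$ and $g=e^{-\varphi}$. The baseline has risk $\lambda^*$ exactly when
$$\varphi(y)=\varphi(\xi(y))+\varphi(y-\xi(y))\quad\text{for almost every }y>a_+ .$$
This holds for linear $\varphi$. Conversely, suppose it holds at $y$, and note that $0<\xi(y)<y$. The function $x\mapsto\varphi(x)-x\varphi(y)/y$ is concave and nonnegative on $[0,y]$. Its values at $\xi(y)$ and $y-\xi(y)$ sum to zero. So it vanishes at an interior point, and hence everywhere on $[0,y]$. Since $y$ can be arbitrarily large, $\varphi$ is linear.

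Finally, every admissible $g$ satisfies $g(y)\ge g(1)e^{-\varphi(1)-\varphi(y)}$ with $g(1)>0$. If (2) fails, then $\lambda^*=\infty$, and Lemma 4.3 applies. ∎

By Lemma 4.5, $\lambda^*$ can be located by bisection. For $n=1$ and squared error, write $\lambda^*=a^2$ and $J_u=[x(u),y(u)]$. Then (3) becomes
$$(a^2-x^2)(-x')=(y^2-a^2)\,e^{-\varphi(u)}\,y',\qquad y=x+u,\quad x(0)=a,\quad x(\infty)=0 .$$
The optimal log-density is thus steepest at one standard deviation from the origin.

The proof of Lemma 4.1 is unchanged if a fixed database is added to $D$. So for nonnegative sums, the lower bound persists when the risk is taken only over databases whose total exceeds a given threshold.

**4.3. Prediction Intervals $(\ell(x)=\mathbf 1\{x>a\})$.** For this loss, (3) can be solved in closed form.

**Corollary 4.7.** *Let $n=1$, $\int_0^\infty e^{-\varphi}<\infty$ and $0<\beta<1$. Consider $\varphi$-PRDP mechanisms for a sum query. The smallest $a$ for which one of them satisfies $\Pr[|M(D)-q(D)|>a]\le\beta$ on all databases is*
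$$a_\beta=\int_0^\infty\frac{1-\beta}{1-\beta+\beta e^{\varphi(u)}}\,du .$$

*Proof.* Let $s(u)$ be the integrand, and put $x(u)=\int_u^\infty s$ and $y(u)=x(u)+u$. Take $\ell(x)=\mathbf 1\{x>a_\beta\}$ and $\lambda=\beta$, so that $A(x)=\beta(a_\beta-x)$. The identity $\beta s=(1-\beta)e^{-\varphi}(1-s)$ shows that $k(y(u))=\beta(a_\beta-x(u))$ solves (3). Moreover $k(\infty)=A(0)$. By Theorem 4.6, the minimax probability of an error above $a_\beta$ is exactly $\beta$.

The map $\beta\mapsto a_\beta$ is continuous and strictly decreasing, and it tends to $0$ as $\beta\to1$. So any smaller positive half-width has minimax error probability greater than $\beta$. ∎

## 5. Variance Under PRDP and PRzCDP

PRzCDP is weaker than PRDP, and Finley et al. ask for tighter PRzCDP analyses of their additive mechanisms. Here we bound how much variance any such analysis, or any other mechanism, could save.

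Let $n=1$ and $\ell(x)=x^2$. Write $V_{\rm DP}$ and $V_{\rm zCDP}$ for the infimum of the risk for a sum query over all $\varphi$-PRDP and all $\varphi$-PRzCDP mechanisms, respectively. Put
$$I_j=\int_0^\infty u^je^{-\varphi(u)}\,du,\qquad \Lambda=I_2^{1/3}/I_0\quad(\text{when }I_2<\infty).$$
The baseline has variance
$$V_0=I_2/I_0=\Lambda\,I_2^{2/3}.$$
The number $\Lambda$ does not depend on the units of the data. Section 6 shows that it grows as the standard policies scale more slowly.

The lower bound for PRzCDP rests on the following inequality.

**Lemma 5.1** (Entropy Inequality). *Suppose $V_{\rm zCDP}<V<\infty$. There is a mean-zero random variable $Z$, with $\mathbb EZ^2\le V$ and finite differential entropy $h$, such that*
$$\mathbb E\,W(Z)\ge e^{-h}\int_{\mathbb R}\exp\bigl(\mathbb E\ln W(Z+v)-\varphi(|v|)\bigr)\,dv\tag{6}$$
*for every continuous $W$ of at most quadratic growth with $\inf W>0$.*

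*Proof.* Apply Lemma 4.1 to a mechanism with risk below $V$. Since $\ell(\infty)=\infty$, the measure $\mu$ has mass one. Center it and convolve it with a sufficiently narrow Gaussian. The second moment stays below $V$, and the KL bounds survive by data processing.

The resulting $Z$ has a bounded positive density $f$ and finite variance, so $h$ is finite. The KL bound reads $\mathbb E\ln f(Z+v)\ge-h-\varphi(|v|)$. By Jensen's inequality,
$$\mathbb E\bigl[W(Z+v)f(Z+v)\bigr]\ge\exp\bigl(\mathbb E\ln W(Z+v)-h-\varphi(|v|)\bigr).$$
Integrate over $v$. The left side integrates to $\int Wf=\mathbb E\,W(Z)$. ∎

**Theorem 5.2** (Optimal Variance). *For every $\varphi$ satisfying Assumption 2.3, including those with $I_2=\infty$,*
$$(I_2/4)^{2/3}\le V_{\rm zCDP}\le V_{\rm DP}\le(3I_2)^{2/3}.$$
*Along any sequence of policies with $I_2<\infty$ and $\Lambda\to\infty$,*
$$\frac{V_{\rm DP}}{I_2^{2/3}}\to\Bigl(\frac32\Bigr)^{2/3}\approx1.310,\qquad \frac{V_{\rm zCDP}}{I_2^{2/3}}\to\frac{3}{(2\pi e)^{1/3}}\approx1.165 .$$
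*In particular, the gain $V_0/V_{\rm DP}$ over the baseline is $\Theta(\Lambda)$.*

*Proof.* The middle inequality follows from Lemma 2.2.

*Lower bound.* In Lemma 5.1, take $W(z)=z^2+B$ with $B=V/2$. Then
$$(\ln W)''+\frac1{4B}=\frac{(z^2-3B)^2}{4B(z^2+B)^2}\ge0 .$$
Since $\mathbb EZ=0$, Taylor's theorem gives $\mathbb E\ln W(Z+v)\ge\ln W(v)-V/(8B)\ge\ln v^2-\frac14$. The Gaussian maximizes entropy at a given variance, so $e^h\le\sqrt{2\pi eV}$. Thus (6) yields
$$\tfrac32V\ge2e^{-1/4}I_2/\sqrt{2\pi eV}.$$
Because $\frac43e^{-1/4}/\sqrt{2\pi e}>0.251$, we get $V^{3/2}\ge I_2/4$. Now let $V\downarrow V_{\rm zCDP}$.

*Upper bound.* Assume $I_2<\infty$. The variance of the plateau mechanism gives, for every $c>0$,
$$V_{\rm DP}\le\frac{c^3/3+c^2I_0+2cI_1+I_2}{c+I_0}.\tag{7}$$
We have $2cI_1\le2c\sqrt{I_0I_2}\le c^3+I_0I_2/c$. So the numerator is at most $c^3/3+(c+I_0)(c^2+I_2/c)$, and $V_{\rm DP}\le\frac43c^2+I_2/c$. Taking $c=(3I_2)^{1/3}/2$ gives $(3I_2)^{2/3}$.

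*The PRDP limit.* Let $G$ be the optimal potential and $a^2=V_{\rm DP}$, so that $\int_0^\infty(x^2-a^2)e^{-G}dx=0$. Use $e^{-G}\le1$ on $(0,a)$ and $e^{-G}\ge e^{-\varphi}$ on $(a,\infty)$. This gives $0\ge-\frac23a^3+I_2-a^2I_0$, that is,
$$\tfrac23V_{\rm DP}^{3/2}+I_0V_{\rm DP}\ge I_2.\tag{8}$$
Rescale the data so that $I_2=1$. Then $I_0=1/\Lambda\to0$ and $I_1\le\sqrt{I_0}\to0$. Inequality (8), together with (7) at $c=(3/2)^{1/3}$, gives the limit.

The PRzCDP limit is proved in Appendix A. ∎

The exponent $2/3$ parallels the variance $\Theta(e^{-2\epsilon/3})$ of the staircase mechanism at large $\epsilon$ (Geng and Viswanath, 2016). The proof also shows that the plateau mechanism, which needs no differential equation, is asymptotically optimal under PRDP.

## 6. Results for Specific Policies

We evaluate the policies of Finley et al., with $n=1$.

**6.1. Generalized Gaussian Policy $(\varphi(u)=(u/\sigma)^p)$.** Here $I_0=\sigma\Gamma(1+1/p)$ and $I_2=\sigma^3\Gamma(1+3/p)/3$. By Stirling's formula and Theorem 5.2,
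$$V_0/V_{\rm DP}=\Theta\bigl(p^{1/3}\,3^{1/p}\bigr)\qquad(p\to0).$$

For $p=1/2$, Corollary 4.7 gives an optimal 95% half-width of $-2\sigma\operatorname{Li}_2(-19)\approx11.86\sigma$, where $\operatorname{Li}_2$ is the dilogarithm. The baseline half-width is $t^2\sigma\approx22.50\sigma$, where $t>0$ solves $(1+t)e^{-t}=0.05$. (The value $0.963\sigma$ in Appendix D of the 2024 preprint corresponds to the negative root of this equation.)

**6.2. Polylogarithmic Policy $(\varphi(u)=d[\ln(u+e)^2-1])$.** Substituting $v=\ln(u+e)$ gives
$$I_j=e^d\int_1^\infty(e^v-e)^je^{v-dv^2}dv\sim\sqrt{\pi/d}\ e^{(j+1)^2/(4d)}\qquad(d\to0).$$
Hence $V_0/V_{\rm DP}=\Theta(d^{1/3}e^{1/(2d)})$. Finley et al. use $d=0.113$ for their cattle inventory data. For that value, $I_0\approx51.15$, $I_1\approx4.101\times10^4$ and $I_2\approx2.621\times10^9$.

**6.3. Logarithmic Policy $(\varphi(u)=d\ln(1+u/\sigma))$.** Here $I_2$ is finite exactly when $d>3$. For $d\le3$, Theorem 5.2 shows that no PRzCDP mechanism releases a sum with bounded mean squared error. So the logarithmic rate of Finley et al. cannot be improved, and $3$ is the sharp threshold for its coefficient. As $d\downarrow3$, the baseline variance has order $(d-3)^{-1}$, while the optimal variance has order $(d-3)^{-2/3}$.

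Table 1 evaluates (7) and (8) for three policies.

| Policy $\varphi(u)$ | Baseline $V_0$ | Lower bound on $V_{\rm DP}$ | Upper bound on $V_{\rm DP}$ | Gain |
|---|---|---|---|---|
| $u^{1/2}$ | 120 | 38 | 65 ($c=5$) | $>1.8$ |
| $u^{1/3}$ | 20,160 | 2,850 | 3,815 ($c=50$) | $>5.2$ |
| $0.113[\ln(u+e)^2-1]$ | $5.12\times10^7$ | $2.40\times10^6$ | $2.58\times10^6$ ($c=1550$) | $>19$ |

**Table 1:** Baseline and optimal variances under the same PRDP policy function.

## 7. Conclusion

The privacy guarantee of a slowly scaling additive mechanism survives a rearrangement of the slopes of its log-density. The right rearrangement is minimax optimal for sums among all PRDP mechanisms, and it can reduce the variance by an arbitrarily large factor. For scalar squared error, relaxing to PRzCDP gains at most a further constant factor.

These are statements about worst-case error. A transformation mechanism may still be preferable when the total is known to be small. We have determined the PRzCDP optimum exactly only in the limit $\Lambda\to\infty$, and finding it for a fixed policy remains open. Other open problems are exact solutions for nonconcave policies and floating-point-safe sampling of the optimal noise.

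## Appendix A. The Sharp Constant Under PRzCDP

Rescale so that $I_2=1$ and $I_0=1/\Lambda\to0$. Put $\tau=(2\pi e)^{-1/3}$, so that $(2\pi\tau)^{-1/2}=\tau\sqrt e$. We show that $V_{\rm zCDP}\to3\tau$.

**A.1. Lower Bound.** Apply Lemma 5.1 with $V=V_{\rm zCDP}+o(1)$. We may assume $V\le3$, since $V_{\rm zCDP}\le3^{2/3}$. Fix $K>0$ and $\eta\in(0,1)$, and set
$$W(z)=(|z|-K)_+^2+\eta,\qquad H(z)=z^2-(|z|-K)_+^2,\qquad b=\mathbb E\,H(Z)\in[0,3].$$

By Chebyshev's inequality, $\Pr[|Z|>\sqrt{|v|}]\le3/|v|$. So for large $|v|$,
$$\mathbb E\ln W(Z+v)\ge2\Bigl(1-\frac3{|v|}\Bigr)\ln\bigl(|v|-\sqrt{|v|}-K\bigr)+\frac{3\ln\eta}{|v|}.$$
The right side does not depend on the policy, and it differs from $\ln v^2$ by a term that vanishes as $|v|\to\infty$. For each fixed $L$, we also have $\int_0^Lu^2e^{-\varphi}\le L^2I_0\to0$. Hence the integral in (6) is at least $2-o(1)$.

Let $C_K=\int e^{-H/(2\tau)}$. Nonnegativity of the KL divergence from the law of $Z$ to the density $e^{-H/(2\tau)}/C_K$ gives $h\le b/(2\tau)+\ln C_K$. Therefore
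$$V+\eta\ge b+\mathbb E\,W(Z)\ge b+(2-o(1))\,e^{-b/(2\tau)}/C_K .$$
Let $\Lambda\to\infty$, then $\eta\to0$ and $K\to\infty$. Since $C_K\to\sqrt{2\pi\tau}$, we obtain
$$\liminf V_{\rm zCDP}\ge\inf_{b\ge0}\bigl\{b+2\tau e^{(\tau-b)/(2\tau)}\bigr\}\ge3\tau ,$$
where the last step uses $e^x\ge1+x$.

**A.2. Upper Bound.** We mix a Gaussian with a small amount of baseline noise. Fix $\eta\in(0,1)$. Let $\gamma(z)=\tau e^{1/2-z^2/(2\tau)}$ be the $\mathcal N(0,\tau)$ density, and put
$$T(z)=e^{3\eta}\tau e^{-\varphi(|z|)},\qquad\omega=\int T=2e^{3\eta}\tau I_0\to0,\qquad f=(1-\omega)\gamma+T .$$
For large $\Lambda$, $f$ is a symmetric density with variance at most $\tau(1+2e^{3\eta})$. Since $\eta$ is arbitrary, it suffices to show that noise with density $f$ is $\varphi$-PRzCDP for large $\Lambda$.

Fix a shift $\delta>0$ and an order $\alpha=1+t>1$, and put $\epsilon=\varphi(\delta)$. By symmetry of $f$ and monotonicity of $\varphi$, we need only prove
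$$Q:=\int f(z)^{1+t}f(z+\delta)^{-t}\,dz\le e^{t\epsilon+t^2\epsilon}.$$
The function $(x,y)\mapsto x^{1+t}y^{-t}$ is convex and homogeneous of degree one, hence subadditive. It is also decreasing in $y$.

*First case: $\delta^2\le2\tau\epsilon$.* Pair the two Gaussian components and the two $T$ components. Subadditivity gives
$$Q\le(1-\omega)e^{t(1+t)\delta^2/(2\tau)}+\omega e^{t\epsilon}\le e^{t(1+t)\epsilon}.$$

*Second case: $\delta^2>2\tau\epsilon$.* We have $e^{-\varphi(1)}\le I_0$, so concavity gives $\epsilon\ge\min(\delta,1)\ln\Lambda$. Once $2\tau\ln\Lambda>1$, this forces $\delta>1$. Thus $\epsilon\ge\ln\Lambda$ and $\delta^2>2\tau\ln\Lambda$ throughout this case.

Bound $f(z+\delta)$ below by $T(z+\delta)$. Pair a fraction $e^{-\eta}$ of it with $(1-\omega)\gamma(z)$ and the rest with $T(z)$. With $C=-\ln(1-e^{-\eta})$ and $N\sim\mathcal N(0,\tau)$, this gives
$$Q\le(1-\omega)\,\mathbb Ee^{tY}+\omega e^{t(\epsilon+C)},\qquad Y=\tfrac12-\frac{N^2}{2\tau}-2\eta+\varphi(|N+\delta|).\tag{9}$$

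Let $\kappa=\varphi'(\delta)\le\epsilon/\delta$. By concavity, $Y\le\epsilon-2\eta+Y_1+Y_2$, where
$$Y_1=\tfrac12-\frac{N^2}{2\tau},\qquad Y_2=\kappa(|N+\delta|-\delta).$$
For the first term, $\mathbb Ee^{2tY_1}=e^t(1+2t)^{-1/2}\le e^{t^2}$. For the second, when $\Lambda$ is large,
$$\mathbb EY_2=2\kappa\,\mathbb E(N-\delta)_+\le\frac{\kappa\,\mathbb EN^4}{\delta^3}\le\frac{3\tau}{2\delta^2}\le\eta .$$

A $\kappa$-Lipschitz function $F$ of $N$ satisfies $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2\kappa^2\tau/2}$ (Boucheron et al., 2013, Theorem 5.5). Since $\kappa^2\tau\le\epsilon/2$, we get $\mathbb Ee^{2tY_2}\le e^{2t\eta+t^2\epsilon}$. By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{tY}\le e^{t(\epsilon-\eta)+t^2(1+\epsilon)/2}.$$
Substituting into (9) gives
$$Q\le e^{t\epsilon+t^2(1+\epsilon)/2}\bigl[(1-\omega)e^{-t\eta}+\omega e^{tC}\bigr].$$

The bracket is the moment generating function of a variable with values in $[-\eta,C]$, and its mean is negative once $\omega$ is small. By Hoeffding's lemma, the bracket is at most $e^{t^2(C+\eta)^2/8}$. Hence $Q\le e^{t\epsilon+t^2\epsilon}$ as soon as $\ln\Lambda\ge1+(C+\eta)^2/4$.

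All the conditions on $\Lambda$ depend only on $\eta$, not on $\delta$ or $t$. This completes the proof of Theorem 5.2. ∎
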